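# Using Qualitative Signs for Diagnosis: A $2^{O(k)}$ Randomized Approximation Scheme for $k$ Positive Findings in Subsynergistic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that qualitative signs alone make inference from a few positive findings tractable, whatever the topology of the network. Call a Bayesian network over ordered variables *subsynergistic* if all its influences are positive and all its additive synergies are negative or zero. Given $k$ findings of the form $X\ge y$, however improbable, our randomized algorithm estimates their probability within a factor $1\pm\varepsilon$ and samples from the posterior. Its running time is $2^{O(k)}$ times a polynomial in the number of nodes, $1/\varepsilon$, the bit length of the probabilities, and the *logarithm* of the number of states. It combines state-space abstraction with a constructive van den Berg–Kesten inequality for these networks. Monotone nodes that violate the synergy condition cost a further factor $2^{O(d)}$, where $d$ bits describe their parents' states. Under the randomized exponential time hypothesis neither exponent can be made sublinear, and admitting one negative finding makes the estimation problem NP-hard.

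## 1 Introduction

Probabilistic inference in Bayesian networks is NP-hard (Cooper 1990), and so is approximating a posterior probability (Dagum & Luby 1993). The standard guarantees require either a graph of small treewidth or evidence likely enough to turn up in simulation. Diagnosis often offers neither. The models are densely connected, and the findings of interest are rare.

What a modeler often does know is qualitative: a cause makes its effect more likely, and it adds less when other causes are already present. Wellman (1990) formalized these statements as signs of influences and synergies. Liu and Wellman (1998) showed that influence signs turn state-space abstraction into a method for computing bounds that tighten with effort. Their results do not say how much effort a given accuracy requires. They also assume that the evidence precedes the abstracted nodes, and they leave an abstract network with the original graph to be evaluated. This raises the question of whether signs can guarantee efficient inference at all, when the graph is arbitrary and the evidence lies downstream.

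Positive answers are known for one parametric family. In two-layer noisy-OR networks, Quickscore takes time exponential only in the number of positive findings (Heckerman 1989). In noisy-OR networks of any depth, the probability of one positive finding can be approximated in randomized polynomial time (Feng & Guo 2024; Amarilli, van Bremen, & Meel 2024). These algorithms use the noisy-OR form of the tables.

In this paper, we replace that form by signs. Suppose that all influences are positive and all additive synergies are negative or zero. Then the probability of $k$ positive findings can be estimated to relative error $\varepsilon$, and the posterior can be sampled, in randomized time $2^{O(k)}$ times a polynomial (Theorem 2). There is no restriction on depth, in-degree, or treewidth, and variables may have exponentially many states. The result extends to every network with positive influences, at a cost exponential in the number of bits that enter nodes violating the synergy condition (Theorem 3). The resulting bounds on posterior distributions hold with any prescribed confidence, though not with certainty.

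The main obstacle is that such networks have no representation by independently working arcs, so there are no paths with which to explain a finding. We instead assign each active node a random color that names the cause responsible for it. We then show how to splice independent explanations of separate findings into one correctly weighted explanation of them all.

Section 2 fixes the model. Section 3 develops the coloring and splicing operations and derives bounds from them. Section 4 combines these operations with state-space abstraction to obtain the algorithm. Section 5 gives applications and limits, and Section 6 discusses earlier work.

## 2 Background

### 2.1 Qualitative relationships

The nodes are numbered $1,\dots,n$ in an ancestral ordering, and we may assume $n\ge3$. Variable $X_v$ has states $0,\dots,m_v$, with $1\le m_v\le m$. We describe its table by
$$f_v(y\mid x)=\Pr(X_v\ge y\mid X_{<v}=x),$$
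which depends only on the parents of $v$. Note that $f_v(0\mid x)=1$.

All values of $f_v$ are multiples of $1/Q$ for a given integer $Q\ge2$. The algorithm accesses the tables only by evaluating $f_v$, which we count as one step. Thus the tables may be listed explicitly or computed by a program. We write $\mathrm{poly}$ for a polynomial of fixed degree in $n$, $\log m$, $\log Q$, and $\log(1/\gamma)$, where $\gamma$ is the permitted failure probability. Coin flips with rational biases are taken as primitive.

**Definition 1 (cf. Wellman 1990)** *Node $v$ is* monotone *if $f_v(y\mid x)$ is nondecreasing in $x$ for every $y$. It is* subsynergistic *if, in addition, for all $y,x,x'$,*
$$f_v(y\mid x\vee x')+f_v(y\mid x\wedge x')\le f_v(y\mid x)+f_v(y\mid x').$$

Here $\vee$ and $\wedge$ are coordinatewise maximum and minimum. The first condition says that every arc into $v$ is positive in the sense of first-order stochastic dominance. The second says that every pair of parents has negative or zero additive synergy. A network has either property if all its nodes do.

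**Example 1** *Noisy-OR and noisy-MAX nodes are subsynergistic, as is every monotone node with one parent. So is a node with $f_v(y\mid x)=h_y(\sum_u a_u(x_u))$, where each $a_u$ is nondecreasing and each $h_y$ is concave and nondecreasing.*

*Consider a binary node with three binary parents and $f_v(1\mid x)=\min\{1,(x_1+x_2+x_3)/2\}$. It cannot be written as an OR over a random set of its parents. Such an OR has a nonnegative third mixed difference, while this table has third difference $-1/2$.*

### 2.2 Runs and findings

We add a binary node $0$, with $X_0=1$, as a parent of every node. For $y\ge1$ we redefine $f_v(y\mid x)=0$ when $x=(x_0,\dots,x_{v-1})$ is the zero vector. The distribution is unchanged. Lowering a function at the zero vector also preserves both conditions of Definition 1.

Let $\Theta=\{1/Q,2/Q,\dots,1\}$ and
$$g_v(x,\theta_v)=\max\{y: f_v(y\mid x)\ge\theta_v\}.$$
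Then $g_v(x,\theta_v)\ge y$ iff $\theta_v\le f_v(y\mid x)$, so a uniform $\theta_v\in\Theta$ generates $X_v$.

An *$i$-prefix* is a vector $x=(x_0,\dots,x_i)$ of states. Given $x$ and *noise* $\theta=(\theta_{i+1},\dots,\theta_n)$, applying $g_{i+1},\dots,g_n$ in turn produces a *run*. In a monotone network the run is nondecreasing in $x$ and nonincreasing in $\theta$.

A *positive finding* is a statement $X_v\ge y$ with $y\ge1$. We fix a set $K$ of $k$ positive findings and let $E$ be their conjunction. For $B\subseteq K$, let $A(x,B)$ be the set of noise vectors whose run from $x$ satisfies all findings in $B$. Let $\Phi(x,B)$ be the probability of this set under uniform noise. Our target is $\Pr(E)=\Phi((1),K)$.

The set $A(x,B)$ grows with $x$. If $B\neq\emptyset$ then $\Phi(0,B)=0$, and every nonzero value of $\Phi$ is at least $Q^{-n}$. Finally, two decreasing events in a product of totally ordered probability spaces are nonnegatively correlated (Harris 1960). Hence
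$$\Phi(x,B_1)\,\Phi(x,B_2)\le\Phi(x,B_1\cup B_2).\tag{1}$$

From here through Section 4.4, the network is subsynergistic.

## 3 Bounding probability distributions

We would like to bound the effect of several causes by their separate effects. Consider a node with $f(1\mid x_1,x_2)=(x_1+x_2)/2$. Together its parents activate it with certainty. If we simulate each parent separately and take the union, the node is active with probability $3/4$ under independent noise and $1/2$ under common noise. Neither union covers the true behavior.

We can, however, divide the credit by attributing the activation to each parent with probability $1/2$. Neither parent then receives more than it could achieve alone. This section carries out such a division throughout a network.

### 3.1 Coloring a run

Fix $\lambda\ge1$. Partition $\Theta$ into consecutive *blocks* $I_j=\Theta\cap[s_j,\lambda s_j]$, for $j=1,\dots,J$, where $s_j$ is the least element not yet covered. Let $t_j=\max I_j$ and $t_0=0$. Block $j$ has probability $t_j-t_{j-1}$, and $t_j\le\lambda s_j$. The algorithm uses $\lambda=1+1/n$, for which $J=O(n\log Q)$ and $\lambda^n\le e$.

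Fix a nonzero $i$-prefix $x$. Its *colors* are $U=\{u:x_u>0\}$, and node $u\in U$ has color $u$. A *colored process* from $x$ visits $v=i+1,\dots,n$. At node $v$, depending on the history, it either aborts or draws a pair $(\theta_v,c_v)\in\Theta\times U$. It then gives $v$ the color $c_v$ and the state $X_v=g_v(w,\theta_v)$, where $w$ is the current prefix. We write $P(\omega)$ for the probability that process $P$ completes with record $\omega$.

For $C\subseteq U$, let $w^C$ be $w$ with every node whose color is outside $C$ set to zero. Define $x^C$ in the same way, and let $\omega^C$ be the corresponding final vector. The process is *bounded on $C$* if, for every node, history, and $y\ge1$,
$$\Pr(X_v\ge y,\ c_v\in C\mid\text{history})\le\lambda f_v(y\mid w^C).\tag{2}$$

**Lemma 1** *There is a colored process that never aborts, has independent uniform $\theta_{i+1},\dots,\theta_n$, and is bounded on every $C\subseteq U$. For $\lambda=1+1/n$, the distribution of each step can be computed in time $\mathrm{poly}$.*

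*Proof.* Fix $v$ and the history. Let $y_j=g_v(w,s_j)$, the largest state that block $j$ can produce. The $y_j$ are nonincreasing in $j$. For each $j$ with $y_j\ge1$, put
$$\rho_j(C)=\lambda f_v(y_j\mid w^C).$$
By Definition 1, $\rho_j$ is a monotone submodular set function, and $\rho_j(\emptyset)=0$. Moreover $\rho_j\ge\rho_{j-1}$ and $\rho_j(U)\ge\lambda s_j\ge t_j$.

We construct vectors $0=M_0\le M_1\le\cdots$ in $\mathbb R^U$ such that
$$M_j(U)=t_j,\qquad M_j(C)\le\rho_j(C)\ \text{ for all } C,$$
where $M(C)=\sum_{c\in C}M(c)$. The vector $M_{j-1}$ already satisfies the inequalities for $\rho_j$. Raise its coordinates one at a time, each as far as these inequalities permit. At the end every color lies in a tight set. Tight sets are closed under union by submodularity, so the total would reach $\rho_j(U)$ (Edmonds 1970). We stop when it reaches $t_j$.

Each increase is $\min_{C\ni c}(\rho_j(C)-M(C))$. This is a submodular minimization, which takes polynomial time (Grötschel, Lovász, & Schrijver 1981). For $\lambda=1+1/n$, all numbers involved are multiples of $1/(nQ)$.

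Now draw $\theta_v$ uniformly. If it lies in a block $I_j$ with $y_j\ge1$, draw $c_v$ from the distribution $(M_j-M_{j-1})/(t_j-t_{j-1})$. Otherwise $X_v=0$, and we use any fixed color.

To verify (2), let $p=f_v(y\mid w)$. The case $p=0$ is trivial, so let $p\in I_j$. Then $p\ge s_j$, which gives $y_j\ge y$. The event $X_v\ge y$ is the event $\theta_v\le p$. Its joint probability with $c_v\in C$ is therefore at most $M_j(C)\le\rho_j(C)\le\lambda f_v(y\mid w^C)$. ∎

### 3.2 Forcing a color class

Let $P$ be any colored process that is bounded on $C$. Let $B\subseteq K$, and let $\eta=(\eta_{i+1},\dots,\eta_n)$ be an auxiliary noise vector. We think of $\eta$ as an explanation of $B$ from $x^C$ alone, and use it to steer $P$.

The *forced process* $P[C,B,\eta]$ acts as follows at node $v$. It computes the state that class $C$ needs at this node,
$$\tau_v=\min\{y\ge0:\ \eta_{>v}\in A((w^C,y),B)\}.$$
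If there is no such $y$, or if $f_v(\tau_v\mid w^C)=0$, it aborts. Otherwise it retains those outcomes of the step of $P$ for which
$$X_v\cdot\mathbf 1[c_v\in C]\ge\tau_v,$$
and divides their probabilities by $\lambda f_v(\tau_v\mid w^C)$. It aborts with the remaining probability. The new probabilities sum to at most one. This follows from (2) when $\tau_v\ge1$, and is immediate when $\tau_v=0$.

**Lemma 2** *The process $P[C,B,\eta]$ is bounded on every set that is disjoint from $C$ and on which $P$ is bounded. For uniform $\eta$ and every record $\omega$,*
$$\lambda^{n-i}\,\mathbb E_\eta\Big[\mathbf 1[\eta\in A(x^C,B)]\;P[C,B,\eta](\omega)\Big]=P(\omega)\,\mathbf 1[\omega^C\text{ satisfies }B].\tag{3}$$
*In particular,*
$$P(\omega^C\text{ satisfies }B)\le\lambda^{n-i}\,\Phi(x^C,B).\tag{4}$$

*Proof.* When $\tau_v=0$, forcing only lowers probabilities. When $\tau_v\ge1$, it gives no probability to colors outside $C$. This proves the first claim.

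Fix $\omega$. Both sides of (3) vanish if $P(\omega)=0$, so assume $P(\omega)>0$. Write $z=\omega^C$ and define
$$a_v=\mathbf 1[\eta_{>v}\in A(z_{\le v},B)]\quad(i\le v\le n),\qquad p_v=f_v(\tau_v\mid z_{<v})\quad(i<v\le n),$$
with $p_v=0$ if $\tau_v$ does not exist. Both $a_v$ and $p_v$ depend only on $\eta_{>v}$.

By monotonicity, $a_v=1$ iff $z_v\ge\tau_v$. In that case $p_v>0$: either $\tau_v=0$, or (2) applies to a step of positive probability. With the convention $0/0=0$, we therefore have
$$\lambda^{n-i}P[C,B,\eta](\omega)=P(\omega)\prod_{v>i}\frac{a_v}{p_v}.$$
Also, $a_{v-1}=1$ iff $g_v(z_{<v},\eta_v)\ge\tau_v$, so $\mathbb E[a_{v-1}\mid\eta_{>v}]=p_v$. Averaging over $\eta_{i+1}$, then over $\eta_{i+2}$, and so on, gives
$$\mathbb E\Big[a_i\prod_{v>i}\frac{a_v}{p_v}\Big]=\mathbb E\Big[a_{i+1}\prod_{v>i+1}\frac{a_v}{p_v}\Big]=\dots=a_n.$$
Since $a_i=\mathbf 1[\eta\in A(x^C,B)]$ and $a_n=\mathbf 1[\omega^C\text{ satisfies }B]$, this is (3). Summing over $\omega$ gives (4). ∎

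We can find $\tau_v$ by binary search. A forced step only restricts the color to $C$ and $\theta_v$ to an initial segment of $\Theta$, or restricts nothing. So for $\lambda=1+1/n$, the process of Lemma 1 can be simulated in time $\mathrm{poly}$ after being forced once or twice.

Forcing two complementary classes gives an inequality of the van den Berg–Kesten type.

**Theorem 1** *In a subsynergistic network, for all $i$-prefixes $x,x'$ and all $B\subseteq K$,*
$$\max_{B_1\subseteq B}\Phi(x,B_1)\Phi(x',B\setminus B_1)\;\le\;\Phi(x\vee x',B)\;\le\;\sum_{B_1\subseteq B}\Phi(x,B_1)\Phi(x',B\setminus B_1).$$

*Proof.* The lower bound follows from monotonicity and (1). For the upper bound we may assume $x\vee x'\ne0$. Take $\lambda=1$ and the process $P$ of Lemma 1 from $x\vee x'$. Let $C$ consist of the colors $u$ with $x_u\ge x'_u$, and let $\bar C=U\setminus C$. Then $(x\vee x')^C\le x$ and $(x\vee x')^{\bar C}\le x'$.

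If $\omega$ satisfies $B$, then for some $B_1$ the vector $\omega^C$ satisfies $B_1$ and $\omega^{\bar C}$ satisfies $B\setminus B_1$. Apply (3) to $\bar C$, and then (4) to $C$ in the forced process. This bounds the probability of that event by $\Phi(x,B_1)\Phi(x',B\setminus B_1)$. ∎

The two bounds differ by a factor of at most $2^{|B|}$, regardless of the size of the network. The upper bound fails for a single AND node.

## 4 State-space abstraction

We now set $\lambda=1+1/n$ and $\delta=1/(2n+1)$, so that $(1+\delta)/(1-\delta)=\lambda$ and $\lambda^2\le2$.

The algorithm works backward from $i=n$. For each $i$ it defines a *table* $\hat\Phi(x,B)$ over all $i$-prefixes $x$ and all $B\subseteq K$, whose entries are computed only on demand. Table $i$ is *accurate* if every entry lies between $(1-\delta)\Phi(x,B)$ and $(1+\delta)\Phi(x,B)$. Table $n$ is exact, since it only asks whether a complete vector satisfies $B$.

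In Sections 4.1–4.3 we fix $i<n$ and assume that tables $i+1,\dots,n$ are fixed and accurate.

**Definition 2** *A* weighted sample *for an $i$-prefix $x$ and a set $B$ is a random pair $(W,\theta)$, with $W\ge0$, such that for every noise vector $\eta$,*
$$\mathbb E\big[W\,\mathbf 1[\theta=\eta]\big]=Q^{-(n-i)}\,\mathbf 1[\eta\in A(x,B)].$$

In particular, $\mathbb EW=\Phi(x,B)$. To *merge* several weighted items, we choose one with probability proportional to its weight and give it the total weight. This adds up the expected weights assigned to each outcome. To *average* $N$ items, we merge them and divide the weight by $N$.

### 4.1 Dominance policy as a proposal

Let $w$ be a $(v-1)$-prefix with $v>i$. We aggregate the outcomes of each noise block and represent them by their largest state $y_j=g_v(w,s_j)$. This is a local form of the dominance policy of Liu and Wellman (1998). It gives the estimate
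$$D(w,B)=\sum_{j=1}^J(t_j-t_{j-1})\,\hat\Phi((w,y_j),B).$$

The procedure $\mathrm{Forward}(x,B)$ starts from $x$ with weight $1$. At node $v$ it returns weight $0$ if $D(w,B)=0$. Otherwise it chooses block $j$ with probability proportional to the $j$th term of $D(w,B)$, and draws $\theta_v$ uniformly from $I_j$. It multiplies the weight by $D(w,B)/\hat\Phi((w,y_j),B)$ and appends the *actual* state $g_v(w,\theta_v)$ to $w$. At the end it sets the weight to $0$ unless the run satisfies $B$.

**Lemma 3** *We have*
$$(1-\delta)\,\Phi(w,B)\le D(w,B)\le(1-\delta)\lambda^2\,\Phi(w,B).\tag{5}$$
*The procedure $\mathrm{Forward}(x,B)$ reads at most $nJ$ table entries and returns a weighted sample with $W\le e^2\,\Phi(x,B)$.*

*Proof.* The function $\psi(\theta_v)=\Phi((w,g_v(w,\theta_v)),B)$ is nonincreasing and has mean $\Phi(w,B)$. Replacing it on each block $I_j$ by $\psi(s_j)$ can only raise the mean. A nonempty level set of $\psi$ has the form $\{\theta_v\le p\}$. If $p\in I_j$, the replacement enlarges its probability from $p$ to $t_j\le\lambda p$. So the mean rises by a factor of at most $\lambda$. Accuracy of the table now gives (5).

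Along any $\theta\in A(x,B)$, all values of $\Phi$ are positive. Hence so are the table entries of the chosen blocks. At node $v$, the probability of drawing $\theta_v$ times the weight factor is exactly $1/Q$. So the output is a weighted sample.

Since $y_j\ge g_v(w,\theta_v)$, the weight factor at node $v$ is at most
$$\lambda^2\,\Phi(w,B)\big/\Phi\big((w,g_v(w,\theta_v)),B\big).$$
These bounds telescope to at most $\lambda^{2n}\Phi(x,B)\le e^2\Phi(x,B)$. ∎

### 4.2 Single node abstraction

We next prepare samples for prefixes with one nonzero entry. Let $y1_u$ be the $i$-prefix with state $y$ at node $u\le i$ and zeros elsewhere. Fix $u$ and a nonempty $B$, and put $\varphi(y)=\Phi(y1_u,B)$.

**Lemma 4** *Using $\mathrm{poly}$ table entries, we can partition $\{y:\varphi(y)>0\}$ into $O(n\log Q)$ superstates $(a,b]$ such that $\varphi(b)\le4\varphi(y)$ for all $y\in(a,b]$.*

*Proof.* Write $D(y)=D(y1_u,B)$, so that $D(0)=0$. Start with $b=m_u$. While $D(b)>0$, use binary search to find $a<b$ with
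$$D(a)<D(b)/2\le D(a+1).$$
This search does not require $D$ to be monotone. Output $(a,b]$ and continue with $b=a$.

By (5) and $\lambda^2\le2$, we have $\varphi(y)\ge\varphi(a+1)\ge\varphi(b)/4$ on $(a,b]$. When $D(b)=0$, the function $\varphi$ vanishes on all remaining states. Each round at least halves $D(b)$, and nonzero values of $D$ lie in $[Q^{-n}/2,\,2]$. This bounds the number of rounds. ∎

For every $u$, $B$, and superstate $(a,b]$, we keep a *store*, which is a list of independent outputs of $\mathrm{Forward}(b1_u,B)$. To obtain a sample for $(y1_u,B)$ with $y\in(a,b]$, we take the next unread item and set its weight to $0$ unless its noise lies in $A(y1_u,B)$. If $\varphi(y)=0$, we simply return weight $0$.

Since $A(y1_u,B)\subseteq A(b1_u,B)$, the result is a weighted sample. Its weight is at most $4e^2\varphi(y)$, so
$$\mathbb EW^2\le30\,\Phi(y1_u,B)^2.\tag{6}$$

### 4.3 Multiple node combination

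We now construct samples for an arbitrary $i$-prefix from the stores alone. Guessing a responsible node for each finding would cost a factor $n^k$. We avoid this cost by splitting the colors at random, and by treating separately the case in which one color explains most of the findings.

Let $|B|=b\ge1$, and suppose a record $\omega$ satisfies $B$. Group the findings in $B$ by the colors of their nodes, and let $r(\omega)\le b$ be the number of groups. Define a union of groups, $\mathrm{lead}(\omega)$, as follows, breaking ties by a fixed rule. If some group has at least $b/3$ members, take a largest group. Otherwise add groups until the total first reaches $b/3$; it is then below $2b/3$. Thus $|\mathrm{lead}(\omega)|\ge b/3$, and *if $|\mathrm{lead}(\omega)|>2b/3$, then $\mathrm{lead}(\omega)$ has a single color.*

The procedure $\mathrm{Combine}(x,B)$ returns weight $1$ and uniform noise if $B=\emptyset$. It returns weight $0$ if $B\ne\emptyset$ and $x=0$. Otherwise it averages $4000\cdot16^b$ independent trials of the following kind. Here $P$ is the process of Lemma 1 from $x$, and an aborted run has weight $0$.

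1. Choose $C\subseteq U$ and $B_1\subseteq B$ uniformly and independently. Put $\bar C=U\setminus C$ and $B_2=B\setminus B_1$. If $|B_1|<b/3$, return weight $0$.

2. Call $\mathrm{Combine}(x^{\bar C},B_2)$ to get $(W_2,\eta_2)$. Let $P'=P[\bar C,B_2,\eta_2]$.

3. Produce a weighted record $(V,\omega)$ in one of two ways.

   (a) If $|B_1|\le2b/3$, call $\mathrm{Combine}(x^C,B_1)$ to get $(W_1,\eta_1)$. Run $P'[C,B_1,\eta_1]$ and give the result weight $\lambda^{n-i}W_1$.

   (b) If $|B_1|>2b/3$, then for each $u\in C$ read a stored sample $(W_u,\eta_u)$ for $(x_u1_u,B_1)$. Run $P'[\{u\},B_1,\eta_u]$ and give the result weight $\lambda^{n-i}W_u$. Merge over $u\in C$. Perform $n$ such rounds independently, all with the same $P'$, and average them.

4. Return the noise of $\omega$. Its weight is $2^{b+r(\omega)}\lambda^{n-i}W_2V$ if $\omega$ satisfies $B$ and $\mathrm{lead}(\omega)=B_1$, and $0$ otherwise.

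The forcing in step 3 is legitimate, because $P'$ is bounded on every subset of $C$ by Lemma 2.

**Lemma 5** *If no stored item is read twice, $\mathrm{Combine}(x,B)$ returns a weighted sample with $\mathbb EW^2\le2\,\Phi(x,B)^2$. Its running time, and the number of stored items it reads, are at most $2^{O(|B|)}\mathrm{poly}$.*

*Proof.* We use induction on $b$. The two base cases are immediate, and all recursive calls have at most $2b/3$ findings.

*Expected weights.* Fix a record $\omega$ that satisfies $B$. Condition on $C$, on $B_1=\mathrm{lead}(\omega)$, and on $(W_2,\eta_2)$. By (3) and Definition 2, the expected weight that step 3(a) assigns to $\omega$ is
$$P'(\omega)\,\mathbf 1[\omega^C\text{ satisfies }B_1].$$
For step 3(b) it is $P'(\omega)\sum_{u\in C}\mathbf 1[\omega^{\{u\}}\text{ satisfies }B_1]$. This is the same quantity, because $B_1$ then has a single color.

Multiply by $\lambda^{n-i}W_2$ and average over $(W_2,\eta_2)$. A second use of (3) gives
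$$P(\omega)\,\mathbf 1[\omega^C\text{ satisfies }B_1]\,\mathbf 1[\omega^{\bar C}\text{ satisfies }B_2].$$
The choice $B_1=\mathrm{lead}(\omega)$ has probability $2^{-b}$. The colors of $B_1$ and of $B_2$ are disjoint, so both indicators equal one with probability $2^{-r(\omega)}$ over $C$. Step 4 cancels these two factors.

Thus a trial assigns expected weight $P(\omega)$ to every record that satisfies $B$, and weight zero to all others. The noise of $P$ is uniform, so summing over colors shows that the trial returns a weighted sample.

*Second moment.* Condition on $C$, $B_1$, and $(W_2,\eta_2)$. In step 3(a), induction and monotonicity give $\mathbb EV^2\le2e^2\Phi(x,B_1)^2$.

In step 3(b), a record can satisfy $B_1$ in at most one color. By (3), the mean weight of a round is therefore at most $P'(\omega^C\text{ satisfies }B_1)$. By (4) applied to $P'$, this is at most $e\,\Phi(x,B_1)$. The bound holds for every $\eta_2$ and has no factor $n$.

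The weight of a round is a sum of at most $n$ independent terms. By (6), its variance is at most $30ne^2\Phi(x,B_1)^2$. Averaging $n$ rounds gives
$$\mathbb EV^2\le31e^2\,\Phi(x,B_1)^2,$$
which now holds in both cases.

Given $C$ and $B_1$, induction gives $\mathbb EW_2^2\le2\Phi(x,B_2)^2$. By (1), the second moment of a trial is at most
$$16^b\cdot62e^4\,\Phi(x,B_1)^2\Phi(x,B_2)^2\le4000\cdot16^b\,\Phi(x,B)^2.$$
The average of the trials thus has mean $\Phi(x,B)$ and variance at most $\Phi(x,B)^2$.

*Cost.* The number of operations satisfies
$$T(b)\le4000\cdot16^b\,\big(2T(\lfloor2b/3\rfloor)+\mathrm{poly}\big).$$
The exponents form a geometric series, so $T(b)\le2^{12b+O(\log(b+1))}\mathrm{poly}$. Stored weights will have $\mathrm{poly}$ bits, so the numbers involved have $2^{O(b)}\mathrm{poly}$ bits. ∎

### 4.4 The algorithm

**Theorem 2** *Let the network be subsynergistic, let $E$ be a conjunction of $k$ positive findings, and let $\varepsilon,\gamma\in(0,1)$.*

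1. *A randomized algorithm estimates $\Pr(E)$ within a factor $1\pm\varepsilon$, with probability at least $1-\gamma$, in time $2^{O(k)}\varepsilon^{-2}\,\mathrm{poly}$.*

2. *If $\Pr(E)>0$, a randomized algorithm generates samples of $(X_1,\dots,X_n)$. Conditional on an event of probability at least $1-\gamma$, they are independent, have exactly the distribution $\Pr(\cdot\mid E)$, and take expected time $2^{O(k)}\mathrm{poly}$ each.*

*Proof.* For $i=n-1,\dots,1$, we build the superstates and stores of Section 4.2 from the later tables, and then define table $i$.

The entry $\hat\Phi(x,B)$ is the median of $R$ numbers, where
$$R=\big\lceil8\ln\big(4n\,2^k(m+1)^n/\gamma\big)\big\rceil.$$
Each number is the mean weight of $16/\delta^2$ calls to $\mathrm{Combine}(x,B)$. We round the median down to a multiple of $\delta Q^{-n}/2$. This keeps all entries, and hence all stored weights, to $\mathrm{poly}$ bits.

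Each entry reads the stores from the beginning and never reads an item twice. Different entries share the stores. By Lemma 5, stores of length $2^{O(k)}\mathrm{poly}$ suffice. Each entry has its own independent coins and is remembered once computed. For the analysis, we may regard the coins of all entries as drawn in advance.

Condition on accurate tables $i+1,\dots,n$. The items in the stores at time $i$ are then independent, so Lemma 5 applies to each fixed entry. By Chebyshev's inequality, a mean has relative error above $\delta/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-R/8}$. Rounding adds relative error at most $\delta/2$, and an entry with $\Phi=0$ is exactly zero.

Table $i$ has at most $2\cdot2^k(m+1)^n$ entries. A union bound, which is unaffected by their sharing of the stores, shows that it is inaccurate with probability at most $\gamma/(2n)$. Hence all tables are accurate with probability at least $1-\gamma/2$.

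Computing an entry reads stores but *no other table entry*, so it costs $2^{O(k)}\mathrm{poly}$. There are $2^k\mathrm{poly}$ stores, and each stored item requires at most $nJ$ entries. The whole construction therefore costs $2^{O(k)}\mathrm{poly}$. We stop it if it exceeds this bound, which can happen only when a table is inaccurate.

Now suppose all tables are accurate, and call $\mathrm{Forward}((1),K)$ repeatedly. The weights are independent, have mean $\Pr(E)$, and lie in $[0,e^2\Pr(E)]$. A Chernoff bound gives part 1 with $O(\varepsilon^{-2}\log(2/\gamma))$ calls.

For part 2, let $D=D((1),K)$. By (5) and $\delta\le1/7$, we have $W\le9D$ and $D\le2\Pr(E)$. Accept a sample with probability $W/(9D)$. Acceptance has probability at least $1/18$. By Definition 2, the accepted noise is uniform on $A((1),K)$, so its run has distribution $\Pr(\cdot\mid E)$. ∎

### 4.5 Generalized qualitative relationships

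A model may contain a few nodes, such as AND gates, whose parents reinforce one another. Suppose all nodes are monotone, and all are subsynergistic apart from a given set of *exceptional* nodes. Let $H$ be the set of parents of exceptional nodes, not counting node $0$, and let
$$d=\sum_{u\in H}\lceil\log_2(m_u+1)\rceil.$$
In a binary network, $d=|H|$. Every monotone network has this form for some $d$.

**Theorem 3** *For such networks, Theorem 2 holds with $2^{O(k+d)}$ in place of $2^{O(k)}$.*

*Proof.* There are $N\le2^d$ assignments $\sigma$ to $H$. For each one, form a network in which the exceptional nodes read $\sigma$ instead of their parents' states. These nodes become roots, so the new network is subsynergistic. Let $X^\sigma$ be its run under noise $\theta$, and let $X$ be the original run under the same noise.

Let $E_\sigma$ be the event that $X^\sigma$ satisfies $K$ and that $X^\sigma_u\ge\sigma_u$ for all $u\in H$. It is a conjunction of at most $k+d$ positive findings.

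On $E_\sigma$ we have $X^\sigma\le X$, by induction along the ordering. At an ordinary node this follows from monotonicity. At an exceptional node it holds because each parent has $\sigma_u\le X^\sigma_u\le X_u$. Hence $E_\sigma\subseteq E$. Conversely, if $E$ holds and $\sigma=X_H$, then $X^\sigma=X$ and $E_\sigma$ holds.

Build the tables for all $N$ problems, each with failure probability $\gamma/(2N)$. Choose $\sigma$ uniformly, obtain $(W,\theta)$ from its Forward procedure, and output $\theta$ with weight $NW\,\mathbf 1[X_H=\sigma]$. By the preceding paragraph, this is a weighted sample for $E$.

The output weight is at most $e^2N\Pr(E)$. It is also at most $9N\max_\sigma D_\sigma$, where $D_\sigma\le2\Pr(E)$ is the estimate (5) for problem $\sigma$. The last two paragraphs of the proof of Theorem 2 now apply, with $N$ times as many samples. ∎

## 5 Applications and limits

Posterior samples give bounds on distribution functions. The empirical CDF of $N$ independent samples is uniformly within $\varepsilon$ of the true CDF, except with probability $2e^{-2N\varepsilon^2}$ (Massart 1990). A union bound over the nodes gives the following.

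**Corollary 1** *Under the assumptions of Theorem 3, suppose $\Pr(E)>0$. With probability at least $1-\gamma$, time $2^{O(k+d)}\varepsilon^{-2}\mathrm{poly}$ suffices to compute lower and upper bounds on $\Pr(X_v\le y\mid E)$ that are at most $\varepsilon$ apart and hold simultaneously for all $v$ and $y$.*

We can also estimate $\Pr(X_v\ge y\mid E)$ to relative error, by treating $X_v\ge y$ as one more finding and taking a ratio.

Two other kinds of evidence are covered. First, exact values may be given on any set of nodes that is closed under taking parents. We substitute these values into the remaining tables, which preserves Definition 1. Second, reversing the order of all states preserves positive influences and reverses the synergy signs. So our results also hold for findings $X_v\le y$ in networks with positive influences and nonnegative synergies.

As an example, take an acyclic transportation network that is stochastically consistent (Wellman, Ford, & Larson 1995). Assume that time is discrete and bounded, that arcs behave independently given their entry times, and that each arc is entered as soon as its tail is reached. Measure time backward from the horizon. Each arc is then a monotone node with one parent, and each junction takes a maximum. Theorem 2 approximates the probability that $k$ destinations are all reached by their deadlines. The cost depends only polylogarithmically on the number of time steps.

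The exponential factors and the restriction on the evidence cannot be removed. The randomized exponential time hypothesis (ETH) implies that no bounded-error algorithm solves Vertex Cover on graphs with $k$ edges in time $2^{o(k)}$ (Impagliazzo, Paturi, & Zane 2001).

**Proposition 1** *Consider estimating the probability of the evidence within a factor of $2$, in binary networks.*

1. *Under randomized ETH, time $2^{o(k)}\mathrm{poly}$ is impossible for subsynergistic networks. Time $2^{o(d)}\mathrm{poly}$ is impossible for monotone networks, even with one positive finding.*

2. *For subsynergistic networks with one positive finding and one finding $X_v=0$, the problem is NP-hard.*

*Proof.* Take a graph with $k$ edges and $N\le2k$ vertices, whose minimum vertex cover has size $\kappa$.

For part 1, make each vertex a root that is active with probability $p=2^{-N-3}$. Make each edge the OR of its endpoints. The probability that all edges are active lies in $[p^\kappa,2^Np^\kappa]$, so a factor-2 estimate determines $\kappa$. Adding an AND of all the edges gives an instance with one finding and $d=k$.

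For part 2, let $Y_0=1$. For the $j$th edge $\{u,v\}$, create nodes $(j,u)$ and $(j,v)$. Each is active with probability $1/2$ if $Y_{j-1}=1$, and is inactive otherwise. Let $Y_j$ be their OR. Let vertex $u$ be the OR of all nodes $(j,u)$. Finally, let $Z$ be a noisy-OR of the vertices, in which each active vertex fails to activate $Z$ with probability $p=4^{-k}/8$.

If $Y_k=1$, the active vertices form a cover. Selecting one endpoint of each edge from a minimum cover has probability $4^{-k}$. Hence $\Pr(Y_k=1,Z=0)$ lies in $[4^{-k}p^\kappa,p^\kappa]$, and a factor-2 estimate again determines $\kappa$. ∎

## 6 Related work

Liu and Wellman (1998) obtain bounds that hold with certainty, by evaluating one abstract network exactly. We use abstraction only to propose samples, and importance weights remove its bias. We pay with a small failure probability and with an assumption on synergies. In return we obtain a running-time guarantee on every graph, with evidence downstream. Choosing superstates on which a monotone function changes by a bounded factor is a standard device in approximation schemes for dynamic programs (Halman et al. 2014).

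Quickscore (Heckerman 1989) is exact, and it also handles any number of negative findings. Theorem 2 retains its single-exponential dependence on the positive findings without requiring two layers, binary states, or noisy-OR tables. Proposition 1 shows that its treatment of negative findings cannot be retained. Dagum and Luby (1997) approximate posteriors in general networks when the conditional probabilities are not extreme. We permit extreme and deterministic tables.

The closest algorithms concern two-terminal reliability, which on acyclic graphs is the case of one positive finding in a binary noisy-OR network. Feng and Guo (2024) and Amarilli, van Bremen, and Meel (2024) give polynomial-time approximation schemes for it, building on the work of Arenas et al. (2021) on automata. Feng, Fu, and Guo (2026) treat graphs with cycles, which we do not. From Feng and Guo and from Arenas et al. we take the backward pass, the reuse of stored samples, and the union bound that justifies this reuse. Their estimators decompose an event into a union over paths or states. Example 1 shows that subsynergistic tables need not have such a representation. Lemmas 1, 2, and 5 replace it and handle many findings at once.

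Several other ingredients are classical. Correcting an approximate sequential sampler by rejection is due to Jerrum, Valiant, and Vazirani (1986). Counting each outcome of a union under one canonical index, as in Theorem 3, follows Karp, Luby, and Madras (1989). The random split of the colors is in the spirit of color-coding (Alon, Yuster, & Zwick 1995). For noisy-OR networks, the upper bound of Theorem 1 follows from the inequality of van den Berg and Kesten (1985), and Lemma 2 adapts their idea of decoupling one coordinate at a time.

Binary subsynergistic networks are the acyclic submodular threshold models of Kempe, Kleinberg, and Tardos (2003). Mossel and Roch (2010) proved that expected spread in these models is submodular in the seed set. That result does not cover a conjunction of findings, whose probability need not be submodular.

## 7 Summary

Positive influences and nonpositive synergies suffice for randomized approximate inference from $k$ positive findings in time $2^{O(k)}$ times a polynomial. The guarantee holds on every acyclic graph and for arbitrarily rare findings, and its dependence on the number of states is polylogarithmic. It extends to all monotone networks at a cost exponential in the number of bits that enter exceptional nodes. Under randomized ETH, both exponents are optimal up to constant factors. We have not optimized those constants or the degree of the polynomial, and we do not know whether the bounds can be obtained deterministically.
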